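# When Does GAN Training Converge Globally? A Polynomial-Time Guarantee for Gradient Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized GAN training is known to converge when it starts close to an equilibrium. In this paper, we prove that it can converge globally, and in polynomial time. We consider Wasserstein GANs with the one-sided gradient penalty and weight decay, trained on $n$ data points and $n$ latent codes. The discriminator is a two-layer tanh network, and the generator is any network with a well-conditioned Jacobian. For every training set of distinct points, in any dimension $d\ge2$, simultaneous gradient descent with a little weight noise in an initial phase converges with high probability to a Nash-equilibrium that fits the data exactly. The width is polynomial and independent of the accuracy $\epsilon$, and the number of steps is a polynomial times $\log(1/\epsilon)$. The main step is to show that a gradient-penalized network of polynomial size recovers the optimal transport directions, without a curse of dimensionality.

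## 1 Introduction

Generative Adversarial Networks (GANs) (Goodfellow et al., 2014) fit a distribution by letting two networks play against each other. In supervised learning, gradient descent on a wide network provably fits any nondegenerate training set in polynomial time (Du et al., 2019; Allen-Zhu et al., 2019). To our knowledge, no such theorem is known for GANs, whose training can oscillate or drop modes.

Nagarajan & Kolter (2017) and Mescheder et al. (2018) explained what happens near an equilibrium. The latter proved local convergence for zero-centered gradient penalties. They also showed that WGAN-GP (Gulrajani et al., 2017) fails on a one-point data set, the Dirac-GAN, and left its practical success to future analysis. Local results do not say whether training ever comes near an equilibrium. Indeed, the unregularized GAN loss has exponentially many bad basins (Sun et al., 2020), and kernel discriminators admit stable mode-collapsed states (Becker et al., 2022).

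Partial global answers exist (Table 1). The closest to ours is by Balaji et al. (2021), who also train on $n$ data points and $n$ latent codes. Their discriminator is linear, so only the mean is matched, and their extension to nonlinear features rests on a spectral condition that they leave unverified. Results on hidden convex-concave games (Patel & Vlatakis-Gkaragkounis, 2025) do not apply, because a GAN loss is not convex in the generated points.

| Result | Discriminator | Target | Convergence |
|---|---|---|---|
| Mescheder et al. (2018) | general | realizable | local |
| Lei et al. (2020) | quadratic | one-layer model | global |
| Balaji et al. (2021) | linear | mean of the data | global |
| Allen-Zhu & Li (2021) | tailored to the model | hierarchical sparse model | global |
| Chizat et al. (2026) | exact Coulomb potential | bounded density | global, for the limiting PDE |
| This paper | tanh network of polynomial width | any $n$ distinct points | global, linear rate |

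*Table 1: Convergence guarantees for GAN training and its idealizations.*

In this paper we prove a global theorem for the one-sided version of WGAN-GP (Gulrajani et al., 2017; Petzka et al., 2018) with weight decay. The gradient penalty guides the generator while it is far from the data, and weight decay damps the oscillations near the equilibrium.

Our contributions are the following:

- We show that a gradient-penalized discriminator of polynomial width supplies the gradient of the Wasserstein distance, outside a small set of near-ties (Theorem 3.3).
- We prove that gradient descent, with constant learning rates and one discriminator update per generator update, converges globally in polynomial time (Theorem 4.1).
- We show that no noise is needed if the initialization is generic and the generator's tangent kernel is close to the identity (Theorem 4.2).

These results concern optimization on the training sample, and the polynomials have very high degree. The proofs are given in the supplementary material.

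## 2 Obstacles to global convergence

### 2.1 Background

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The data distribution $p_{\mathcal D}$ is uniform on points $y_1,\dots,y_n\in\mathbb R^d$. The following assumption is in force throughout.

**Assumption I.** *We have $n,d\ge2$, $|y_j|\le1$, and $|y_j-y_l|\ge\Delta$ for $j\ne l$, where $\Delta\in(0,1]$.*

Fix latent codes $z_1,\dots,z_n$. The generator has parameters $\theta\in\mathbb R^q$ and produces the configuration
$$X(\theta)=(x_1,\dots,x_n),\qquad x_i=G_\theta(z_i).$$
Its distribution $p_\theta$ is uniform on these points. The generator minimizes, and the discriminator maximizes, the loss of Arjovsky et al. (2017):
$$L(X,\psi)=\sum_{i=1}^n\big(D_\psi(x_i)-D_\psi(y_i)\big).$$

For a permutation $\pi$, let $Y_\pi=(y_{\pi(i)})_i$ and $c_\pi(X)=\sum_i|x_i-y_{\pi(i)}|$. Then
$$W(X):=\min_\pi c_\pi(X)=n\,W_1(p_\theta,p_{\mathcal D}),$$
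where $W_1$ is the Wasserstein-1-distance. The function $W$ is $\sqrt n$-Lipschitz. For an optimal $\pi$ we write
$$x_i-y_{\pi(i)}=\ell_iu_i,\qquad \ell_i\ge0,\quad |u_i|=1.$$
Finally, for $R\ge1$, let $\Omega_R$ be the set of configurations with all $|x_i|\le R$.

### 2.2 The Dirac-GAN with many points

The simplest generator is $X(\theta)=\theta$, which moves $n$ Dirac masses directly. It already shows an obstacle that a single mass cannot. If $x_1=x_2$ initially, both points receive the same gradient forever, whatever the discriminator does. Gradient descent therefore needs some randomness to converge from every start.

In this example two matchings tie for the optimum. We measure the distance from a tie as follows.

**Definition 2.1.** *The* gap *of $X$ is the difference between the two smallest of the $n!$ numbers $c_\pi(X)$. We call $X$* $g$-regular *if its gap is at least $g$ and $|x_i-y_j|\ge g$ for all $i,j$.*

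At a regular configuration, $\nabla W=(u_1,\dots,u_n)$. Call a set *$\iota$-thin* if, for some direction, every line in that direction meets it in length at most $\iota$. The next lemma is a geometric form of the isolation lemma of Mulmuley et al. (1987).

**Lemma 2.2.** *For $g\in(0,1]$, the configurations in $\Omega_R$ that are not $g$-regular are covered by $n^3$ sets, each of which is $4R(g/\Delta)^{1/3}$-thin.*

### 2.3 Where do wrong gradients come from?

A differentiable maximizer of $L$ over all 1-Lipschitz functions has gradient $u_i$ along the matched segments (Gulrajani et al., 2017). Trained discriminators can behave quite differently (Stanczuk et al., 2021), and with a finite penalty weight even the function-space optimum solves a different transport problem (Milne & Nachman, 2022).

The main difficulty is that the generator reads $\nabla D$ at the *endpoints* of the segments on which the penalty acts. A bump of height and width $s$ at $x_i$ changes the loss and the penalty by $O(s)$, but it can reverse $\nabla D(x_i)$. A nearly optimal discriminator can thus give useless gradients.

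To exclude this, we need the suboptimality of the discriminator to be much smaller than the inverse of its own curvature. Universal approximation does not provide this. Moreover, approximating Lipschitz functions on a whole ball requires exponentially many neurons in $d$.

## 3 The gradient penalty

### 3.1 The regularized discriminator

We use the network
$$D_\psi(x)=\frac1{\sqrt m}\sum_{l=1}^m a_l\tanh(w_l\cdot x+b_l),\qquad\psi=(a,\omega),\quad\omega=(w_l,b_l)_{l\le m}.$$
Both layers are trained. Initially $a=0$. The initial hidden weights $\omega_0$ are independent, with $w_l$ uniform on the sphere of radius $\beta$ and $b_l$ uniform on $[-\beta^2,\beta^2]$.

The discriminator maximizes
$$V(X,\psi)=L(X,\psi)-\gamma\,\mathrm E\big[(|\nabla D_\psi(\hat x)|-1)_+^2\big]-\frac\lambda2|a|^2. \tag{1}$$
Here $\hat x=(1-t)x_i+ty_j$, with $i$, $j$ and $t\in[0,1]$ independent and uniform. One may also take $t$ uniform on an equispaced grid of $\lceil\beta^{32}\rceil$ points, which makes (1) a finite sum. For the Dirac-GAN with a linear discriminator, weight decay coincides with the zero-centered penalty of Mescheder et al. (2018).

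The function $V$ is $\lambda$-strongly concave in $a$. Let $a^*(X,\omega)$ be its maximizer, and let
$$v^*(X,\omega)=\big(\nabla D_{a^*,\omega}(x_i)\big)_{i\le n}$$
be the signal that this discriminator sends to the generator.

### 3.2 What does the discriminator compute?

Optimal 1-Lipschitz functions need not be differentiable (Petzka et al., 2018). Away from ties, however, there is one that is smooth and *exactly* optimal.

**Lemma 3.1.** *Let $X$ have gap at least $g\in(0,1]$ and optimal matching $\pi$. There is a smooth 1-Lipschitz function $\varphi$ on $\mathbb R^d$ such that $\varphi(0)=0$,*
$$\varphi(x_i)-\varphi(y_{\pi(i)})=\ell_i\quad\text{for all }i,$$
*and $\|\nabla^s\varphi\|\le C_s(n^2/g)^s$ for all $s\ge1$. The constant $C_s$ depends only on $s$.*

The objective (1) sees the discriminator only on $n^2$ segments. On such a one-dimensional set, smooth functions can be approximated extremely well in any ambient dimension.

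**Lemma 3.2.** *There is an absolute constant $C$ with the following property. Let $M\ge\max(d,R)$, $\beta\ge M^C$ and $m\ge\beta^C$. With probability at least $1-1/\beta$ over $\omega_0$, simultaneously for*

- *all $\omega$ with $|\omega-\omega_0|\le1$,*
- *all unions $S$ of at most $M$ segments in the ball $\{|x|\le R\}$, and*
- *all $\varphi$ whose derivatives of orders $0,\dots,25$ are bounded by $M$ on that ball,*

*there is a vector $a$ with*
$$|a|\le\beta^3,\qquad\sup_S|\nabla D_{a,\omega}-\nabla\varphi|\le\beta^{-11}.$$

This network has curvature at most $\beta^5$, so its error is far below its inverse curvature, as Section 2.3 requires.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $R\ge1$, $g\in(0,1]$, and*
$$\beta\ge(ndR/g)^C,\qquad\lambda=\beta^{-17},\qquad\gamma=\beta^{71},\qquad m\ge\beta^C.$$
*With probability at least $1-1/\beta$, the following hold for all $X\in\Omega_R$ and all $|\omega-\omega_0|\le1$.*

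1. *$|v_i^*|\le2$ for all $i$.*
2. *If $X$ has gap at least $g$ and $\ell_i\ge\beta^{-8}$, then $|v_i^*-u_i|\le1/\beta$.*
3. *If $X$ has gap at least $g$ and optimal matching $\pi$, then*
$$v^*\cdot(X-Y_\pi)\ge\tfrac12W(X)\min\{1,\beta W(X)\}.$$

The theorem makes no assumption on the generator. At $g$-regular configurations, part 2 says that any generator receives the gradient of the true Wasserstein distance, up to a small error. Part 3 remains informative arbitrarily close to the equilibrium, and it gives the linear rate below.

## 4 Global convergence results

### 4.1 The training algorithm

Given initial weights $\bar\theta$, we set $\theta_0=\bar\theta+\sqrt{2\tau}\,\xi$ and run
$$\begin{aligned}
\theta_{k+1}&=\theta_k-h\,\nabla_\theta L(X(\theta_k),\psi_k)+\mathbf 1_{\{k<K\}}\sqrt{2\tau h}\;\xi_k,\\
\psi_{k+1}&=\psi_k+h_D\nabla_\psi V(X(\theta_k),\psi_k).
\end{aligned}\tag{2}$$
Here $\xi,\xi_0,\xi_1,\dots$ are independent standard Gaussian vectors. As usual, only the discriminator is regularized. Alternating gradient descent uses $\theta_{k+1}$ in the second line.

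### 4.2 Convergence

Fix a failure probability $\delta\in(0,1)$, and let $J(\theta)$ be the $nd\times q$ Jacobian of $X(\theta)$.

**Assumption II.** *We have $X(\bar\theta)\in\Omega_1$. For some $\mu\in(0,1]$, the map $X$ is $\mathcal C^2$ and satisfies*
$$\mu^2I\preceq JJ^{\mathsf T}\preceq I,\qquad\|\nabla^2X\|\le1$$
*on the closed ball $\mathcal B$ around $\bar\theta$ of radius $P=1000\,n^{3/2}/(\mu\delta)^2$.*

The upper bounds are normalizations. The lower bound is the usual overparameterization condition from supervised learning. After rescaling, it holds on the whole parameter space if only the last layer is trained and the latent codes have linearly independent features.

It also covers smooth deep networks with all layers trained. At fixed depth and Gaussian initialization, their Hessian on $\mathcal B$ is $\tilde O(\mathrm{poly}(P)/\sqrt{\text{width}})$ per output (Liu et al., 2022). A well-conditioned initial Jacobian therefore stays well-conditioned at polynomial width.

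Nothing is assumed about the position of the initial samples relative to the data. They may, for instance, all coincide.

**Theorem 4.1.** *Let Assumptions I and II hold, and put $N=q/(\mu\Delta\delta)$. There are hyperparameters $m,\beta,\gamma,\lambda,h,h_D,\tau,K$, depending only on $n,d,q,\mu,\Delta,\delta$ and lying in $[N^{-C},N^C]$ for an absolute constant $C$, such that the following holds for both simultaneous and alternating gradient descent.*

*With probability at least $1-\delta$, the iterates converge linearly to a Nash-equilibrium $(\theta^*,\psi^*)$ with $p_{\theta^*}=p_{\mathcal D}$ and $D_{\psi^*}=0$. Moreover,*
$$W_1(p_{\theta_k},p_{\mathcal D})\le(1-h/4)^{k-K}\qquad\text{for all }k\ge K.$$

Since $q\ge nd$, the parameter $N$ also bounds $n$ and $d$. Accuracy $\epsilon$ is reached after $N^{O(1)}\log(2/\epsilon)$ steps. The noise serves only to break ties: with high probability, its accumulated sum never exceeds $\tau^{1/4}$ in norm.

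The theorem also covers the original logistic loss when the logits are scaled down (Remark C.4).

### 4.3 Training without noise

Moving each point straight towards its partner never decreases the gap. If the generator moves its samples almost independently, a generic initialization therefore suffices.

**Theorem 4.2.** *Let Assumptions I and II hold with $\mu=1/2$. Suppose that $X(\bar\theta)$ has gap at least $g_0\in(0,\Delta]$ and that $\|JJ^{\mathsf T}-I\|\le g_0/(400n^2)$ on $\mathcal B$. Then the conclusion of Theorem 4.1 holds with $\tau=0$ and with $N/g_0$ in place of $N$.*

Under a Gaussian law with covariance at least $s^2I$, an $\iota$-thin set has probability at most $\iota/s$. By Lemma 2.2, such Gaussian initial samples have an inverse polynomial gap with high probability.

## 5 Conclusion

We showed that a gradient penalty on interpolates, combined with weight decay, makes GAN training converge globally on every training set of distinct points. The networks are finite, the learning rates are constant, and the running time is polynomial in the sample size and the dimension.

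Our proof needs a much larger penalty weight and ratio of learning rates than are used in practice. It does not cover the two-sided penalty, which is not convex, or minibatch gradients. It also makes no claim about the generator's output on new latent codes. We regard this last question as the most important next step.

---

# Supplementary Material

## A Optimal matchings

**Proof of Lemma 2.2.** Put $\iota=2R(g/\Delta)^{1/3}\ge g$. Fix $i$ and a pair $j\ne l$.

Let $A$ be the set where $x_i$ is within $\iota$ of the line through $y_j$ and $y_l$. Since $d\ge2$, we can move $x_i$ orthogonally to this line, which shows that $A$ is $2\iota$-thin. Together, these sets contain all configurations in which some $|x_i-y_j|<g$.

Let $C_j$ be the least cost of matching the points other than $x_i$ to the data other than $y_j$. It does not depend on $x_i$. Let $A'$ be the subset of $\Omega_R\setminus A$ where
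$$|x_i-y_j|+C_j-|x_i-y_l|-C_l\in[-g,g].$$
Move $x_i$ in the direction $y_l-y_j$. Let $s$ be its coordinate along the line, measured from $y_j$, and let $\rho\ge\iota$ be its distance from the line. Within $\Omega_R$, the expression above has derivative
$$\int_{s-|y_l-y_j|}^{s}\frac{\rho^2\,dt}{(t^2+\rho^2)^{3/2}}\ge\frac{\Delta\iota^2}{(2R)^3}=\frac g\iota.$$
Hence $A'$ is $2\iota$-thin.

If the gap is less than $g$, the two best matchings send some $i$ to different indices $j$ and $l$, and then $X\in A\cup A'$. There are at most $n^3$ sets in total. ∎

Letting $g\to0$ also shows that the optimal matching is unique for almost every $X$.

**Proof of Lemma 3.1.** Relabel the data so that $\pi$ is the identity, and put $\eta=g/(8n)$. For $i\neq j$, give the arc $j\to i$ the length $|x_i-y_j|-\ell_i-8\eta$. A simple cycle defines another matching, so its length is at least $g-8n\eta=0$. Shortest-path distances therefore give numbers $s_j$ with
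$$s_i+\ell_i+8\eta\le s_j+|x_i-y_j|\qquad(i\ne j).$$
For $x\in[x_i,y_i]$, subtracting $|x-x_i|$ from both sides yields
$$s_i+|x-y_i|+8\eta\le s_j+|x-y_j|. \tag{3}$$

We now move the tips of these cones off the segments and round them. Let $\vartheta$ be a smooth 1-Lipschitz function, obtained by rescaling a fixed one, that is constant on $[0,\eta/2]$ and equals the identity on $[\eta,\infty)$. Then $\vartheta(t)\ge t$. Define
$$k_j(x)=s_j-\eta+\vartheta(|x-y_j+\eta u_j|).$$
We have $k_j(x)\ge s_j+|x-y_j|-2\eta$ everywhere, and $k_i(x)=s_i+|x-y_i|$ on $[x_i,y_i]$. By (3), $k_j\ge k_i+6\eta$ on that segment for all $j\ne i$.

Let $\zeta_1,\dots,\zeta_n$ be independent, with a fixed smooth even density supported in $[-1,1]$. Set
$$\varphi(x)=\mathrm E\min_j\big(k_j(x)+\eta\zeta_j\big).$$
This function is 1-Lipschitz and equals $k_i$ on $[x_i,y_i]$. It is the composition of a mollified minimum with $(k_1,\dots,k_n)$. The order-$s$ partial derivatives of the former, and the order-$s$ derivatives of each $k_j$, are at most $C_s\eta^{1-s}$. The chain rule gives $\|\nabla^s\varphi\|\le C_s'n^s\eta^{1-s}$. Finally, subtract $\varphi(0)$. ∎

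## B Proofs for the discriminator

### B.1 Approximation on segments

The proof combines random projections (Baraniuk & Wakin, 2009), local Taylor polynomials (Yarotsky, 2017), Fourier representations (Barron, 1993) and a comparison of kernels (Bach, 2017).

**Proof of Lemma 3.2.** Put $\sigma=\beta^{-1/2}$. The symbol $\lesssim$ hides an absolute power of $M$.

*Step 1: projection to three dimensions.* Let $\Pi$ be a $3\times d$ standard Gaussian matrix. The differences of points of $S$ lie in at most $M^2$ subspaces of dimension at most 3. On each of them, the least singular value of $\Pi$ is below $t$ with probability at most $5t$. Indeed, it is at least $1/\sqrt3$ times the least distance of a column from the span of the others, and each such distance dominates the modulus of a standard normal variable.

Together with Markov's inequality, this shows that the event
$$\mathcal A=\Big\{\|\Pi\|^2\le12d,\quad|\Pi(x-x')|\ge\frac{|x-x'|}{20M^2}\ \text{ for all }x,x'\in S\Big\}$$
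has probability at least $1/2$.

*Step 2: local polynomials.* Fix a smooth function $\chi$, compactly supported in $(-1,1)^3$, whose integer translates sum to 1. For $\Pi\in\mathcal A$, let $\mathcal I$ be the set of $k\in\mathbb Z^3$ for which some $x^k\in S$ has $\Pi x^k/\sigma-k\in(-1,1)^3$. Since $\Pi S$ consists of at most $M$ segments of length $\lesssim1$, we have $|\mathcal I|\lesssim1/\sigma$.

Let $T_k$ be the Taylor polynomial of degree 24 of $\varphi(x)e^{|x|^2/2R^2}$ at $x^k$, and set
$$F_\Pi(x)=e^{-|x|^2/2R^2}\sum_{k\in\mathcal I}\chi(\Pi x/\sigma-k)\,T_k(x).$$
Near any $x\in S$ the cutoffs sum to 1. At most eight of them are active, and these satisfy $|x-x^k|\lesssim\sigma$ by the definition of $\mathcal A$. Taylor's theorem gives $|\nabla F_\Pi-\nabla\varphi|\lesssim\sigma^{24}$ on $S$. The same bound holds for $F=\mathrm E[F_\Pi\mid\mathcal A]$.

*Step 3: plane waves.* For $\xi\sim\mathcal N(0,I_d)$, the Hermite polynomials satisfy
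$$\mathrm E\big[\mathrm{He}_\alpha(\xi)e^{\mathrm i\xi\cdot x/R}\big]=(\mathrm ix/R)^\alpha e^{-|x|^2/2R^2}.$$
Hence $T_k(x)e^{-|x|^2/2R^2}=\mathrm E[Q_k(\xi)e^{\mathrm i\xi\cdot x/R}]$ for a polynomial $Q_k$ with $\mathrm E|Q_k|^2\lesssim1$.

Let $\nu\in\mathbb R^3$ have density proportional to $|\hat\chi|$, and take $\Pi,\xi,\nu$ independent. Fourier inversion for $\chi$ gives
$$F(x)=\mathrm E\big[c_0e^{\mathrm i\zeta\cdot x}\big],\qquad\zeta=\Pi^{\mathsf T}\nu/\sigma+\xi/R,\qquad\|c_0\|_{L^2}\lesssim1/\sigma.$$
Here the factor $\mathbf 1_{\mathcal A}/\Pr(\mathcal A)$ is included in $c_0$. Thus $\Pi$ is unconditioned, and the law of $\zeta$ is rotation invariant.

Every fixed moment of $\sigma|\zeta|$ is $\lesssim1$. By the Cauchy–Schwarz and Markov inequalities, discarding the event $|\zeta|>\beta=\sigma^{-2}$ therefore changes $\nabla F$ by $\lesssim\sigma^{24}$.

*Step 4: tanh neurons.* Write $\zeta=sw$ with $s\ge0$ and $|w|=\beta$. Then $w$ is uniform on its sphere, and only $s\le1$ remains. We have
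$$\int_{\mathbb R}\tanh'(t+b)e^{-\mathrm isb}\,db=\frac{\pi s}{\sinh(\pi s/2)}\,e^{\mathrm ist},$$
and the fraction is at least 1 for $s\le1$. For $|t|\le\beta R\le\beta^2/2$, restricting the integral to $|b|\le\beta^2$ changes it by at most $4e^{-\beta^2}$.

Insert this identity, with $t=w\cdot x$, into $\nabla e^{\mathrm i\zeta\cdot x}=\mathrm isw\,e^{\mathrm isw\cdot x}$. Then take real parts and condition on $(w,b)$. We obtain a function $c(w,b)$ with $\|c\|_{L^2}\lesssim\beta^2/\sigma$ such that
$$\Psi(x)=\mathrm E\big[c(w,b)\tanh'(w\cdot x+b)\,w\big]$$
satisfies $|\Psi-\nabla\varphi|\lesssim\beta^{-12}$ on $S$. For $C$ large, it follows that $\|c\|_{L^2}\le\beta^3$ and that the error is at most $\beta^{-11}/2$.

*Step 5: finite width.* Let
$$\mathcal K(x,x')=\mathrm E\big[\tanh'(w\cdot x+b)\tanh'(w\cdot x'+b)\,ww^{\mathsf T}\big],$$
and let $\mathcal K_\omega$ be the corresponding average over the $m$ neurons. The summands are bounded by $\beta^{O(1)}$ and are $\beta^{O(1)}$-Lipschitz in all arguments. In particular, moving $\omega$ by at most 1 changes $\mathcal K_\omega$ by at most $\beta^{O(1)}/\sqrt m$.

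Hoeffding's inequality on a net now shows that, with probability at least $1-1/\beta$,
$$\|\mathcal K_\omega(x,x')-\mathcal K(x,x')\|\le\beta^{-30}\qquad\text{for all }|x|,|x'|\le R,\ |\omega-\omega_0|\le1.$$
This event does not depend on $S$ or $\varphi$. On it, every $\mathbb R^d$-valued measure $\mathfrak m$ on the ball with total variation at most 1 satisfies
$$\begin{aligned}
\int\Psi\cdot d\mathfrak m&\le\beta^3\Big(\iint d\mathfrak m^{\mathsf T}\mathcal K\,d\mathfrak m\Big)^{1/2}
\le\beta^3\Big(\iint d\mathfrak m^{\mathsf T}\mathcal K_\omega\,d\mathfrak m\Big)^{1/2}+\beta^{-12}\\
&=\max_{|a|\le\beta^3}\int\nabla D_{a,\omega}\cdot d\mathfrak m+\beta^{-12}.
\end{aligned}$$
By the Hahn–Banach theorem, $\Psi$ lies within uniform distance $\beta^{-12}$ of the compact convex set $\{\nabla D_{a,\omega}:|a|\le\beta^3\}$. ∎

### B.2 Proof of Theorem 3.3

We work on the event of Lemma 3.2, with $M=(ndR/g)^{O(1)}$ large enough to cover $n^2$ segments and the functions of Lemma 3.1. Fix $X$ and $\omega$. Let $S=\bigcup_{i,j}[x_i,y_j]$, $D^*=D_{a^*,\omega}$ and $\varepsilon=\beta^{-11}$. Since $|w_l|\le\beta+1$ and $|\tanh''|<0.8$,
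$$|D_{a,\omega}|\le|a|,\qquad|\nabla D_{a,\omega}|\le2\beta|a|,\qquad\|\nabla^2D_{a,\omega}\|\le\beta^2|a|. \tag{4}$$

*Part 1.* We have $V(a^*)\ge V(0)=0$ and $L(a)\le2n|a|$. Hence
$$|a^*|\le4n/\lambda, \tag{5}$$
and the penalty term in (1) is at most $2n^2/\lambda=2n^2\beta^{17}$. We claim that
$$|\nabla D^*|\le1+\varepsilon\quad\text{on }S. \tag{6}$$
By (4) and (5), $\|\nabla^2D^*\|\le4n\beta^{19}$. If (6) failed, then $|\nabla D^*|\ge1+\varepsilon/2$ would hold on some segment for an interval of $t$ of length $\beta^{-31}$. This interval has probability at least $\beta^{-31}/2$. The penalty term would then be at least
$$\gamma\cdot n^{-2}\cdot\tfrac12\beta^{-31}\cdot\tfrac14\varepsilon^2=\frac{\beta^{18}}{8n^2},$$
a contradiction. This proves (6) and part 1.

*A comparison network.* From now on let the gap be at least $g$, and relabel so that $\pi$ is the identity. Apply Lemma 3.2 to the function of Lemma 3.1, and multiply the resulting weights by $1-\varepsilon$. This gives $a^\circ$ with $|a^\circ|\le\beta^3$ and zero gradient penalty. Integrating along the matched segments shows that $L(a^\circ)\ge(1-2\varepsilon)W$. Comparing $a^*$ with $sa^\circ$, we get
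$$L(a^*)-\frac\lambda2|a^*|^2\ge s(1-2\varepsilon)W-\frac{s^2\varepsilon}2\qquad(0\le s\le1). \tag{7}$$

By (6), $L(a^*)\le(1+\varepsilon)W$. Taking $s=1$ in (7) gives $|a^*|^2\le\beta^6(6W+1)$. Since $W\le2nR$, we obtain the much better curvature bound
$$\|\nabla^2D^*\|\le\beta^6. \tag{8}$$
The same choice of $s$ gives
$$\sum_i\int_0^{\ell_i}\big(1+\varepsilon-u_i\cdot\nabla D^*(y_i+tu_i)\big)\,dt=(1+\varepsilon)W-L(a^*)\le7nR\varepsilon. \tag{9}$$

*Part 2.* By (6), each integrand in (9) is at least $\frac14|\nabla D^*-(1+\varepsilon)u_i|^2$. Suppose that $\ell_i\ge\beta^{-8}$ and $|v_i^*-u_i|>1/\beta$. By (8), the $i$-th integrand is then at least $1/(16\beta^2)$ on the last $\beta^{-8}$ of its segment. So (9) gives $\beta^{-10}/16\le7nR\beta^{-11}$, which is false.

*Part 3.* If $W\ge\beta^{-7}$, parts 1 and 2 give
$$v^*\cdot(X-Y_\pi)\ge(1-1/\beta)W-3n\beta^{-8}\ge W/2.$$
If $W<\beta^{-7}$, take $s=\min\{1,W/\varepsilon\}$ in (7). This gives $L(a^*)\ge sW/4\ge\beta^7W^2/4$. By Taylor's theorem and (8),
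$$v^*\cdot(X-Y_\pi)\ge L(a^*)-\tfrac12\beta^6W^2\ge\beta^6W^2.$$
Both cases imply the claim. ∎

## C Global convergence results

Set
$$T=\frac{400n}{(\mu\delta)^2},\qquad R=P+1,\qquad r_0=\frac{\mu\Delta}{4\sqrt n},$$
so that $X(\mathcal B)\subset\Omega_R$. We choose the remaining parameters in the order
$$N\ll1/\tau\ll1/g\ll\beta\ll1/h\ll m, \tag{10}$$
each being a sufficiently large absolute power of the preceding one. We round so that $m$ and $K=T/h$ are integers. We take $\lambda$ and $\gamma$ from Theorem 3.3 and fix an $\omega_0$ for which its conclusion holds. This excludes probability at most $\delta/3$.

### C.1 The discriminator tracks its optimum

This step follows the usual two-timescale argument (see Lin et al., 2020). Consider the region
$$X\in\Omega_R,\qquad|\omega-\omega_0|\le1,\qquad|a|\le\beta^{18}.$$
The function $v\mapsto(|v|-1)_+^2$ has a 2-Lipschitz gradient. Differentiating (1) therefore gives an absolute power $\Lambda\ge\beta^2$ of $\beta$ such that, in this region, $\nabla_aV$ is $\Lambda$-Lipschitz in $(X,a,\omega)$ and $|\nabla_\omega V|\le\Lambda|a|/\sqrt m$.

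Put $h_D=1/\Lambda$ and $\kappa=\Lambda/\lambda$. By strong concavity, $a^*$ is $\kappa$-Lipschitz, and one ascent step contracts the distance to $a^*$ by the factor $1-1/\kappa$.

Write $X_k=X(\theta_k)$, and let $v_k=\nabla_XL(X_k,\psi_k)$ be the actual signal. Define
$$\alpha_k=|a_k-a^*(X_k,\omega_k)|,\qquad H_k=J(\theta_k)^{\mathsf T}v_k,\qquad H_k^*=J(\theta_k)^{\mathsf T}v^*(X_k,\omega_k).$$
Thus $H_k$ is the generator's gradient in (2). While the iterates remain in the region and in $\mathcal B$,
$$|H_k|\le\kappa|a_k|\le\kappa^2,\qquad|H_k-H_k^*|\le\kappa\alpha_k,\qquad|\omega_{k+1}-\omega_k|\le|a_k|/\sqrt m, \tag{11}$$
$$\alpha_{k+1}\le(1-1/\kappa)\alpha_k+\kappa\big(|X_{k+1}-X_k|+|\omega_{k+1}-\omega_k|\big). \tag{12}$$
These bounds hold for both simultaneous and alternating updates, and we use nothing else about the order of the updates.

Realize the noise by a Brownian motion $B_t$ with $B_0=\xi$. For $t\in[kh,(k+1)h]$ and $k<K$, set
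$$\theta(t)=\theta_k-(t-kh)H_k+\sqrt{2\tau}\,(B_t-B_{kh}).$$
Let $\mathcal G$ be the event that
$$\sqrt{2\tau}\,|B_t|\le\tau^{1/4}\quad\text{and}\quad\sqrt{2\tau}\,|B_t-B_{kh}|\le h^{1/3}$$
for all such $k$ and $t$. Doob's inequality, with second and eighth moments respectively, gives
$$\Pr(\mathcal G^c)\le2\sqrt\tau\,q(T+1)+O(Th^{1/3})\le\tau^{1/4}.$$

**Lemma C.1.** *On $\mathcal G$, the iterates stay in the region up to step $K$, with $|\theta(t)-\bar\theta|\le0.9P$ and $|\omega_k-\omega_0|\le1/2$. Moreover,*
$$|H_k-H_k^*|\le e_k:=\kappa^2(1-1/\kappa)^k+2\kappa^3h^{1/3}.$$
*This bound and $|a_k|\le\beta^{18}$ persist after step $K$ for as long as $\theta_k\in\mathcal B$ and $|\omega_k-\omega_0|\le1$.*

*Proof.* We argue by induction. The bracket in (12) is at most $h^{1/3}+h\kappa^2+\kappa/\sqrt m\le2h^{1/3}$. With (5), this gives
$$\alpha_k\le(1-1/\kappa)^k\,4n/\lambda+2\kappa^2h^{1/3}.$$
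The bound on $|H_k-H_k^*|$ follows, and so does $|a_k|\le8n/\lambda+1\le\beta^{18}$. By (10),
$$h\sum_{k<K}(e_k+e_k^2)\le h^{1/4}. \tag{13}$$
Theorem 3.3 gives $|H_k^*|\le2\sqrt n$, so $|\theta(t)-\bar\theta|\le2\sqrt nT+2\le0.9P$. Finally, $|\omega_k-\omega_0|\le K\kappa/\sqrt m\le1/2$. ∎

### C.2 Reaching a neighborhood of the equilibria

The function $W$ has concave kinks at ties and convex kinks where a sample meets its partner, so it need not decrease at every step. We track a free energy instead, following Vempala & Wibisono (2019) and Balasubramanian et al. (2022). We then test against vector fields, in the spirit of Zhang et al. (2017).

**Lemma C.2.** *Let $\eta=\mu r_0/8$. There is a time $t^*\le T$ with*
$$\Pr\big(\mathcal G\text{ and }W(X(\theta(t^*)))>\eta\big)\le\delta/3.$$

*Proof.* In this proof, set $H_k=0$ once the conditions defining $\mathcal G$ have failed by time $kh$. This changes nothing on $\mathcal G$. The drift is then adapted and satisfies $|H_k|\le2\sqrt n+e_k$.

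Let $U$ be $W\circ X$ composed with the projection onto $\mathcal B$. It is nonnegative and $\sqrt n$-Lipschitz. Since $X$ is a submersion on $\mathcal B$, preimages of null sets are null there, and $\nabla U=J^{\mathsf T}\nabla W$ almost everywhere in $\mathcal B$.

*Step 1: dissipation.* Let $\rho_t$ be the density of $\theta(t)$, and define
$$\mathcal F_t=\int(U+\tau\log\rho_t)\rho_t,\qquad I_t=\int|\nabla U+\tau\nabla\log\rho_t|^2\rho_t.$$
Between grid times, $\rho_t$ is a smooth Gaussian mixture that solves
$$\partial_t\rho_t=\operatorname{div}(\rho_t\bar H_t+\tau\nabla\rho_t),\qquad\bar H_t(\theta)=\mathrm E[H_k\mid\theta(t)=\theta].$$
Therefore
$$\dot{\mathcal F}_t=-\int(\nabla U+\tau\nabla\log\rho_t)\cdot(\bar H_t+\tau\nabla\log\rho_t)\,\rho_t\le-\tfrac12I_t+\tfrac12\mathrm E|H_k-\nabla U(\theta(t))|^2.$$

The function $\mathcal F_t$ is continuous at the grid times. Indeed, boundedness of the drift gives the pointwise bound
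$$\rho_{kh+s}\le(1+O(\sqrt s))\,\rho_{kh}*\mathcal N\big(0,2\tau s(1+\sqrt s)I\big),$$
which implies continuity in $L^1$ and domination by a multiple of a Gaussian.

The density $\rho_0$ is Gaussian, $\mathrm E|\theta(T)-\bar\theta|^2\le3P^2$, and Gaussians maximize entropy for a given second moment. Hence
$$\mathcal F_0-\mathcal F_T\le2n+\sqrt{2\tau nq}+\frac{\tau q}2\log\frac{3P^2}{2\tau q}\le2n+1.$$
It follows that
$$\int_0^TI_t\,dt\le4n+2+\mathcal E,\qquad\mathcal E:=\int_0^T\mathrm E\big|H_{\lfloor t/h\rfloor}-\nabla U(\theta(t))\big|^2dt. \tag{14}$$
We always have $|H_k-\nabla U|\le e_k+3\sqrt n$. With (13), this gives the crude bound $\mathcal E\le18nT+1$.

*Step 2: test fields.* Let $0\le\chi\le1$ be a smooth cutoff supported inside $\mathcal B$, equal to 1 within distance $0.9P$ of $\bar\theta$, with $|\nabla\chi|\le1$. Let $J^+=J^{\mathsf T}(JJ^{\mathsf T})^{-1}$. Its norm is at most $1/\mu$, and its directional derivatives have norm at most $2/\mu^2$.

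For a locally Lipschitz field $\Phi$ on $\mathbb R^{nd}$ with $|\Phi|\le1$, put $\phi=\chi J^+\Phi(X)$. Then
$$\phi\cdot\nabla U=\chi\,\Phi\cdot\nabla W,\qquad|\operatorname{div}\phi-\chi\operatorname{div}\Phi|\le3q/\mu^2.$$
Integrate by parts in $\int\phi\cdot(\nabla U+\tau\nabla\log\rho_t)\rho_t$ and apply the Cauchy–Schwarz inequality. This yields
$$\Big|\mathrm E\big[\chi\,(\Phi\cdot\nabla W-\tau\operatorname{div}\Phi)\big]\Big|\le\frac{\sqrt{I_t}}\mu+\frac{3\tau q}{\mu^2}, \tag{15}$$
where all functions are evaluated at $\theta(t)$ or $X(\theta(t))$.

*Step 3: little time is spent near ties.* Let $A$ be $\iota$-thin in the unit direction $u$. The field
$$\Phi(X)=\frac u\iota\int_{-\infty}^0\mathbf 1_A(X+su)\,ds$$
has norm at most 1 and divergence $\mathbf 1_A/\iota$. Applying (15) to its mollifications and passing to the limit gives
$$\Pr\big(\mathcal G\text{ and }X(\theta(t))\in A\big)\le\frac\iota\tau\Big(\sqrt n+1+\frac{\sqrt{I_t}}\mu\Big).$$
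Now use Lemma 2.2, together with (14) and the crude bound on $\mathcal E$:
$$\int_0^T\Pr\big(\mathcal G\text{ and }X(\theta(t))\text{ is not }g\text{-regular}\big)\,dt\le\frac{N^{O(1)}g^{1/3}}\tau\le\tau.$$

Suppose instead that $\mathcal G$ holds and $X(\theta(t))$ is $g$-regular. Then part 2 of Theorem 3.3 applies at $(X(\theta(t)),\omega_k)$. Also $|\theta(t)-\theta_k|\le2h^{1/3}$, and $J^{\mathsf T}v^*$ is $O(\kappa^2)$-Lipschitz in $\theta$. Hence
$$|H_k-\nabla U(\theta(t))|\le e_k+2\sqrt n/\beta.$$
Combining the cases,
$$\mathcal E\le2h^{1/4}+8nT/\beta^2+18n(\tau+T\tau^{1/4})\le1.$$
By (14), there is a time $t^*$ with $I_{t^*}\le6n/T$.

*Step 4: small dissipation forces a small distance.* For $s>0$, let $\nu_\pi(X)\propto e^{-c_\pi(X)/s}$ be probability weights on the permutations, and put
$$\Psi=\sum_\pi\nu_\pi\,(X-Y_\pi).$$
Almost everywhere,
$$\operatorname{div}\Psi=nd-\frac1{2s}\sum_{\pi,\pi'}\nu_\pi\nu_{\pi'}(\nabla c_\pi-\nabla c_{\pi'})\cdot\big((X-Y_\pi)-(X-Y_{\pi'})\big)\le nd.$$
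The inequality holds because all the $c_\pi$ are the same convex function, evaluated at $X-Y_\pi$, and gradients of convex functions are monotone.

For small $s$,
$$|\Psi|\le\sum_\pi\nu_\pi c_\pi\le W+s\log n!\le W+\eta.$$
Thus $\Phi=\Psi/(W+\eta)$ satisfies $|\Phi|\le1$ and $\operatorname{div}\Phi\le2nd/\eta$. As $s\to0$, we have $\Psi\cdot\nabla W\to W$ almost everywhere. At time $t^*$, (15) therefore gives
$$\mathrm E\Big[\chi\,\frac W{W+\eta}\Big]\le\frac1\mu\sqrt{\frac{6n}T}+\frac{3\tau q}{\mu^2}+\frac{2\tau nd}\eta\le\frac\delta6.$$
The integrand exceeds $1/2$ on the event in the lemma, which proves the claim. ∎

### C.3 Convergence proof

Let $\mathcal M=\{\theta\in\mathcal B:p_\theta=p_{\mathcal D}\}$, and let $r(\theta)$ be the distance from $\theta$ to $\mathcal M$. If $|\theta-\bar\theta|\le P-1$ and $W=W(X(\theta))<\mu$, then
$$\mu\,r(\theta)\le W\le\sqrt n\,r(\theta). \tag{16}$$
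The second inequality is Lipschitz continuity and holds on all of $\mathcal B$. For the first, lift the straight path from $X$ to its optimal $Y_\pi$ by means of $J^+$. The lifted path has length at most $W/\mu$.

Define the concave function $\Gamma(r)=\frac\mu8\min\{1,\beta\mu r\}$. Since $\beta\mu r_0\ge1$,
$$\Gamma(r)\ge\tfrac12\sqrt n\,r\qquad(0\le r\le r_0). \tag{17}$$

Write $r_k=r(\theta_k)$. Suppose that $|\theta_k-\bar\theta|\le P-1$ and that $\theta'\in\mathcal M$ satisfies $|\theta_k-\theta'|\le r_0$. Then $X(\theta')=Y_\pi$ for a permutation with $c_\pi(X_k)\le\mu\Delta/4$. Every other matching costs at least $2\Delta-c_\pi(X_k)$. So $\pi$ is optimal, and the gap is at least $\Delta\ge g$.

The vector $J(\theta_k)(\theta_k-\theta')$ differs from $X_k-Y_\pi$ by at most $\frac12|\theta_k-\theta'|^2$. Parts 1 and 3 of Theorem 3.3, together with (16), therefore give
$$H_k^*\cdot(\theta_k-\theta')\ge4r_k\Gamma(r_k)-\sqrt n\,|\theta_k-\theta'|^2. \tag{18}$$

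**Lemma C.3.** *If $\mathcal G$ holds and $r_K\le r_0/2$, then the conclusion of Theorem 4.1 holds.*

*Proof.* Put $\tilde\alpha_k=\alpha_k/(8\kappa^3)$ and $Z_k=r_k+\tilde\alpha_k$. We show by induction on $k\ge K$ that
$$Z_k\le r_0,\qquad|\theta_k-\bar\theta|\le P-1,\qquad|\omega_k-\omega_0|\le1.$$
These bounds hold at $k=K$.

At $X=Y_\pi$ the loss $L$ vanishes identically, so $a^*(Y_\pi,\omega)=0$. Hence
$$|H_k^*|\le\kappa^2r_k,\qquad|a_k|\le\kappa r_k+\alpha_k\le8\kappa^3Z_k.$$
Let $\theta'$ be a point of $\mathcal M$ nearest to $\theta_k$. By (17) and (18),
$$|\theta_k-hH_k^*-\theta'|^2\le r_k^2-4hr_k\Gamma(r_k)+h^2\kappa^4r_k^2\le\big(r_k-h\Gamma(r_k)\big)^2.$$
The bracket in (12) is now at most $2h\kappa|a_k|$. Therefore
$$\begin{aligned}
r_{k+1}&\le r_k-h\Gamma(r_k)+8h\kappa^4\tilde\alpha_k,\\
\tilde\alpha_{k+1}&\le(1-1/\kappa+2h\kappa^2)\tilde\alpha_k+hr_k/4.
\end{aligned}$$
We have $r_k/4\le\Gamma(r_k)/2$ by (17), and $(1/\kappa-10h\kappa^4)\tilde\alpha_k\ge\frac h2\Gamma(\tilde\alpha_k)$ by (10). Since $\Gamma$ is subadditive, adding the two inequalities gives
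$$Z_{k+1}\le Z_k-\tfrac h2\Gamma(Z_k)\le(1-h/4)Z_k. \tag{19}$$

It remains to bound the total movement. For $k\ge K$ we have
$$|H_k|\le\min\{3\sqrt n,\ 8\kappa^4Z_k\}.$$
By (19), $Z_k$ falls below $1/(\beta\mu)$ within $4/(h\sqrt n)+1$ steps. From then on it contracts by the factor $1-h\beta\mu^2/16$ per step. After another $\lceil1/(h\sqrt n)\rceil$ steps it is at most
$$e^{-\beta\mu^2/(16\sqrt n)}\le\frac1{32\kappa^4},$$
and the rest of the path has length at most 1. So $\theta$ travels a distance of at most 20 after step $K$, and $0.9P+20\le P-1$. Likewise, $\omega$ travels at most $32\kappa^3/(h\sqrt m)\le1/2$. This closes the induction.

By (11) and (19), all parameters converge linearly, with $\theta^*\in\mathcal M$ and $a=0$ in the limit. Also,
$$W_1(p_{\theta_k},p_{\mathcal D})\le r_k\le(1-h/4)^{k-K}.$$
Against $D_{\psi^*}=0$, the generator's loss is constant. Against $\theta^*$, we have $V\le0$ for every $\psi$, with equality at $\psi^*$. The limit is therefore a Nash-equilibrium. ∎

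**Proof of Theorem 4.1.** By Lemma C.2, with total probability at least $1-\delta$, the conclusion of Theorem 3.3 holds, $\mathcal G$ holds, and $W\le\mu r_0/8$ at time $t^*$. We show that the remaining noise does not drive the generator away again.

Put $\tilde\theta_k=\theta_k-\sqrt{2\tau}B_{kh}$. Then $\tilde\theta_{k+1}=\tilde\theta_k-hH_k$ and $|\tilde\theta_k-\theta_k|\le\tau^{1/4}$. By (16), $r(\tilde\theta_k)\le r_0/4$ at $k=\lfloor t^*/h\rfloor$.

Suppose that $r(\tilde\theta_k)\le r_0/3$, and let $\theta'\in\mathcal M$ be nearest to $\tilde\theta_k$. Then
$$|\theta_k-\theta'|\le\min\{r_0,\ r_k+2\tau^{1/4}\}.$$
By (17) and (18), $H_k^*\cdot(\theta_k-\theta')\ge-8\sqrt{n\tau}$. Consequently,
$$r(\tilde\theta_{k+1})^2\le r(\tilde\theta_k)^2+2h\big(10\sqrt n\,\tau^{1/4}+e_k\big)+h^2\kappa^4.$$
By (10) and (13), these increments sum to at most $r_0^2/32$ over all $k<K$. Thus $r(\tilde\theta_k)\le r_0/3$ persists up to step $K$, and $r_K\le r_0/2$. Lemma C.3 completes the proof. ∎

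### C.4 Extensions

**Proof of Theorem 4.2.** Take $\tau=0$, $g=g_0/2$ and $T=3$, and choose $N/g_0\ll\beta\ll1/h\ll m$. Lemmas C.1 and C.3 remain valid, and $\mathcal G$ holds trivially.

Relabel so that the initial optimal matching is the identity. Let $S_i$ be the segment from the initial position of $x_i$ to $y_i$. Moving each $x_i$ along $S_i$ lowers the cost of the identity by the total distance moved, and it lowers no other cost by more. Put $\eta=g_0/(50n^{3/2})$. As long as each $x_i$ is within $\eta$ of $S_i$, the identity is therefore optimal, with gap at least $g_0-2n\eta\ge g$.

While this holds and $\ell_i\ge\beta^{-8}$, part 2 of Theorem 3.3 shows that a step moves $x_i$ by $-hu_i$, up to an error of at most
$$h\Big(\frac1\beta+\frac{g_0}{200n^{3/2}}+e_k+h\kappa^4\Big).$$
These errors sum to at most $\eta-2\beta^{-8}$ over $k<K$. The exact step $-hu_i$ lowers $\ell_i$ by $h$. It does not increase the distance to $S_i$, because $S_i$ is convex and contains $y_i$. If instead $\ell_i<\beta^{-8}$, then $\ell_i\le2\beta^{-8}$ after the step.

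By induction, each $x_i$ stays within $\eta$ of $S_i$. Since $\ell_i\le2$ initially and $Kh=3$, each $\ell_i$ drops below $\beta^{-8}$ at some step, and it is at most $\eta$ from then until step $K$. By (16), $r_K\le2n\eta\le r_0/2$, so Lemma C.3 applies. ∎

**Remark C.4.** *Theorems 4.1 and 4.2 also hold for the loss*
$$\sum_i\big[f(D_\psi(x_i))+f(-D_\psi(y_i))\big]$$
*whenever $f$ is concave, $f'(0)=1$ and $|f''|\le h^3$. An example is the logistic loss with scaled logits, $f(t)=-c^{-1}\log(1+e^{-2ct})$ with $c=h^3$.*

*Proof.* Keep $a^*$ and $v^*$ as defined by (1). By (4), $|f'(\pm D_\psi)-1|\le h^3|a|$. The gradients in $a$ and $\theta$ therefore change by at most $h^2|a_k|$, and the bound on the step in $\omega$ at most doubles.

These terms are absorbed by the factor 2 in the bounds $2h^{1/3}$ and $2h\kappa|a_k|$ that we used for the bracket in (12). Hence Lemma C.1 and (19) still hold, and the remaining arguments are unchanged. The limit is a Nash-equilibrium because $f(t)+f(-t)\le2f(0)$. ∎
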